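\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}[section]
\newtheorem{assump}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\K}[1]{K^{(#1)}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}

\title{Validity of the Label-Aware Neural Tangent Kernel:\\ A Short Proof via Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The label-aware kernel of \citet{chs} approximates the tangent kernel of a deep network of width $m$ during training, with an error of order $m^{-2}$. The existing proof rests on the estimates of \citet{hy}, which come from a tensor-program analysis of the higher-order kernels. In this paper, we give a short self-contained proof. Its main step replaces that analysis by the Gaussian Poincar\'e inequality and the exchangeability of neurons. We recover the full error bound on the full time interval, without assuming linear independence of the inputs. The success probability $1-e^{-Cm}$ in the original statement is false, as we show by an example. We prove the theorem with probability $1-e^{-(\log m)^k}$ for every fixed $k\ge1$, and this form cannot be improved.
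\end{abstract}

\section{Introduction}\label{sec:intro}

Wide neural networks (NNs) are often studied through the neural tangent kernel (NTK), which stays constant during training when the width is infinite \citep{jacot}. At a finite width $m$, the kernel $\K2_t$ moves, and it does so in a way that depends on the labels. Its motion obeys a sequence of differential equations, the \emph{neural tangent hierarchy} (NTH) of \citet{hy}.

\citet{chs} solve the NTH approximately and obtain an explicit kernel $\hat K^{(2)}_t$ that is quadratic in the labels. For $n$ training examples, their Theorem 2.1 bounds the error $\gE_t=\K2_t-\hat K^{(2)}_t$ by
\begin{equation}\label{eq:target}
\begin{gathered}
|\gE_t|\lesssim\frac{(\log m)^c}{m^2}\Big[t^2(t^2\vee1)\Big(1+\frac{t^2}{m}\Big)\Big(t\wedge\frac n\lambda\Big)+t^3(1\vee t)\Big]\\
\text{for}\quad t\lesssim\frac{\sqrt{\lambda m/n}}{(\log m)^{c'}}\wedge\frac{m^{1/3}}{(\log m)^{c''}},
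\end{gathered}
\end{equation}
where $\lambda$ is a lower bound on the spectrum of the initial kernel matrix. It also bounds the three terms of $\hat K^{(2)}_t$ by $1$, $t/m$ and $t^2/m$, up to logarithmic factors. The difficulty lies in estimates on the higher-order kernels along the training trajectory, which that paper imports from \citet{hy}.

In this paper, we prove \eqref{eq:target} starting from the definition of the network. The obstacle is to bound every coordinate of a vector $Au$, where $A$ is a Gaussian weight matrix and $u$ itself depends on $A$. The earlier argument does this by working out the distribution of such vectors. We observe that the distribution is not needed. Since neurons are exchangeable, all coordinates of $Au$ have the same mean, so the operator norm of $A$ controls that mean. The Poincar\'e inequality controls the fluctuation around it. The rest of the proof is the Leibniz rule, one continuity argument and Duhamel's formula.

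\subsection{Related Work}

{\bf The NTH and finite-width corrections.} The closest work is \citet{hy}; see \citet{lly} for an extension to residual networks. Huang and Yau classify the vectors produced by differentiating the NTK, evaluate them at initialization by tensor programs, and propagate the bounds in time. We borrow two of their ideas: working in a class of vectors that is closed under differentiation, and closing the estimates by bounding high derivatives in terms of low ones. We dispense with the classification and with the tensor-program analysis. That analysis also identifies the limiting kernels, which we neither need nor obtain. The vanishing of odd-order kernels to leading order appears in \citet{hy}, \citet{dyer} and \citet{chs}. Our final splitting of $\gE_t$ follows \citet{chs}.

{\bf Tensor programs.} \citet{yang} handles the reuse of a Gaussian matrix by conditioning on its earlier products. \citet{agazzi} and \citet{mosig} obtain convergence rates by this method, and \citet{golikov} extend the limit theory to non-Gaussian weights. Our proof involves no conditional laws, limiting objects or inverse Gram matrices.

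{\bf Concentration for iterative algorithms.} Combining symmetry with concentration is a familiar device in probability, and our contribution is its use for the NTH. For approximate message passing, \citet{chenlam} derive concentration of empirical averages from Lipschitz bounds. Coordinatewise bounds are proved by leave-one-out arguments in \citet{bao} and \citet{han}.

\subsection{Preliminaries}\label{sec:prelim}

The training data are $(x_i,y_i)\in\R^d\times\{\pm1\}$, $i\in[n]$. Fix two inputs $x,x'$, which may be training inputs, and put $\gX=\{x_1,\dots,x_n,x,x'\}$. The network has $H\ge1$ hidden layers of width $m\ge8$ and no biases. Its weights $w$ consist of $W_1\in\R^{m\times d}$, $W_2,\dots,W_H\in\R^{m\times m}$ and $a\in\R^m$. With $A_\ell=W_\ell/\sqrt m$ for $2\le\ell\le H$, the forward pass at an input $\xi$ is\footnote{This is the normalization of \citet{hy}, on which the proof and the two-layer formulas of \citet{chs} are based. The recursion printed in Section 1.2 of the latter paper differs from it in the first and last layers. We also take the definition of $\lambda$ from \citet{hy}, since it is missing from the assumption in \citet{chs}.}
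\[
z_1=W_1\xi,\qquad u_\ell=\sigma(z_\ell),\qquad z_{\ell+1}=A_{\ell+1}u_\ell,\qquad f(\xi,w)=a^\top u_H/\sqrt m .
\]

\begin{assump}\label{ass}
The activation $\sigma$ is $C^6$, and its derivatives of orders $1,\dots,6$ are bounded. The inputs in $\gX$ have norm at most a constant $C_0$.
\end{assump}

For training inputs, this follows from Assumption 1 of \citet{chs}. The constants $c,C$ depend only on $H,\sigma,C_0$ and may change from line to line. We write $\rms{\cdot}$ for the root mean square of the entries of a vector or array, $\odot$ for the entrywise product, and $\langle u,v\rangle=u^\top v/m$ for $u,v\in\R^m$.

The initial weights $w_0$ are i.i.d.\ $\mathcal N(0,1)$. They evolve by gradient flow on the loss $\frac12\rms{r}^2$, where $r=(y_i-f(x_i,w))_{i\in[n]}$. A subscript $t$ denotes evaluation at $w_t$. The loss decreases at rate $\|\dot w_t\|_2^2$, so
\begin{equation}\label{eq:energy}
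\rms{r_t}\le\rms{r_0},\qquad \|w_t-w_0\|_2\le\sqrt t\,\rms{r_0},
\end{equation}
and the flow exists for all $t\ge0$. With $\nabla=\nabla_w$, the kernels of the NTH are
\[
\K2(\xi,\xi')=\nabla f(\xi)\cdot\nabla f(\xi'),\qquad \K{k+1}(\dots,x_i)=\nabla f(x_i)\cdot\nabla\K{k}(\dots).
\]
By the chain rule, $\frac{d}{dt}\K{k}_t(\dots)=\frac1n\sum_i\K{k+1}_t(\dots,x_i)\,r_{t,i}$ and $\dot r_t=-\bK_tr_t/n$, where $\bK_t=(\K2_t(x_i,x_j))_{i,j}$. Let $0\le\lambda\le\lambda_{\min}(\bK_0)$, with the convention $n/0=\infty$.

Regard $\K3(x,x',\cdot)$ as a vector in $\R^n$ and $\K4(x,x',\cdot,\cdot)$ as an $n\times n$ matrix, and suppress $x,x'$. Integrating twice gives
\begin{equation}\label{eq:exact}
\K2_t=\K2_0+\frac1n\int_0^t r_s^\top\K3_0\,ds+\frac1{n^2}\int_0^t\!\int_0^s r_s^\top\K4_\tau r_\tau\,d\tau\,ds .
\end{equation}
The label-aware kernel freezes $\K4$ and uses the residual $\hat r_t=e^{-t\bK_0/n}r_0$ of kernel gradient descent:
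\begin{equation}\label{eq:hat}
\hat K^{(2)}_t=\K2_0+\frac1n\int_0^t\hat r_s^\top\K3_0\,ds+\frac1{n^2}\int_0^t\!\int_0^s\hat r_s^\top\K4_0\hat r_\tau\,d\tau\,ds .
\end{equation}

One part of the original statement has to be corrected. It asserts \eqref{eq:target} with probability $1-e^{-Cm}$, and Appx.~\ref{app:example} shows that this is impossible.

\begin{claim}[Limit on the success probability]\label{claim}
There are a network and a data set satisfying the assumptions of \citet{chs} with the following property. For every $c>0$ and all large $m$, with probability at least $\exp(-2(\log m)^{2c})$, we have $\lambda_{\min}(\bK_0)\ge1/2$ and $|\gE_t|>(\log m)^ct^3/m^2$ for all sufficiently small $t>0$.
\end{claim}

The bracket in \eqref{eq:target} is $O(t^3)$ for $t\le1$. So, whatever its constants, \eqref{eq:target} fails with probability at least $e^{-(\log m)^k}$ for some $k$.

\section{Analysis of the Label-Aware NTK}

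We first state the main result and then the two lemmas behind it. All proofs are in Appx.~\ref{app}.

\subsection{The Approximation Theorem}

\begin{theorem}[Error of the label-aware kernel]\label{thm}
Under Assumption \ref{ass}, there is a constant $c$ such that the following holds for every $q\ge\log(mn)$. With probability at least $1-e^{-q}$, simultaneously for all $0\le t\le m^{1/3}/q^c$,
\[
|\gE_t|\le\frac{q^c}{m^2}\Big[t^2(t^2\vee1)\Big(t\wedge\frac n\lambda\Big)+t^3(1\vee t)\Big],
\]
and the three terms in \eqref{eq:hat} are at most $q^c$, $q^ct/m$ and $q^ct^2/m$ in absolute value. If the times are also restricted to $t\le\sqrt{\lambda m/n}$, then $q\ge\log m$ suffices, for any $n$.
\end{theorem}

Taking $q=(\log m)^k$ gives \eqref{eq:target} and the bounds on the three terms, with probability $1-e^{-(\log m)^k}$. When $n$ is at most polynomial in $m$, as it is throughout \citet{hy}, the time restriction involving $\lambda$ can be dropped.

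\subsection{Bounds at Initialization via Symmetry}

The backward pass is $g_H=a$, $b_\ell=\sigma'(z_\ell)\odot g_\ell$, $g_{\ell-1}=A_\ell^\top b_\ell$. We call
\begin{equation}\label{eq:list}
z_1,\ u_1,\ \dots,\ z_H,\ u_H,\ g_H,\ b_H,\ \dots,\ g_1,\ b_1,
\end{equation}
evaluated at inputs in $\gX$, the \emph{layer vectors}. Define the derivations $D_i=\sqrt m\,\nabla f(x_i)\cdot\nabla$, and let $D^k$ stand for any product $D_{i_k}\cdots D_{i_1}$. Since $\partial f/\partial z_\ell=b_\ell/\sqrt m$, we have
\begin{equation}\label{eq:rules}
D_ia=u_H(x_i),\qquad D_i(W_1\xi)=(x_i^\top\xi)\,b_1(x_i),\qquad D_iA_\ell=\tfrac1m\,b_\ell(x_i)\,u_{\ell-1}(x_i)^\top .
\end{equation}
With tildes marking layer vectors at $\xi'$, we also have
\begin{gather}
\K2(\xi,\xi')=\xi^\top\xi'\langle b_1,\tilde b_1\rangle+\sum_{\ell=2}^H\langle b_\ell,\tilde b_\ell\rangle\langle u_{\ell-1},\tilde u_{\ell-1}\rangle+\langle u_H,\tilde u_H\rangle,\label{eq:ntk}\\
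\K{k+2}(\xi,\xi',x_{i_1},\dots,x_{i_k})=m^{-k/2}D_{i_k}\cdots D_{i_1}\K2(\xi,\xi').\label{eq:scale}
\end{gather}

Call a function $w\mapsto v(w)\in\R^m$ \emph{admissible} if it is obtained from $\one$, $a$ and $W_1\xi$ ($\xi\in\gX$) by a bounded number of the following operations: linear combinations with bounded constant coefficients, and
\[
u\odot v,\qquad \langle u,v\rangle\one,\qquad \sigma^{(j)}(u)\ \ (0\le j\le5),\qquad A_\ell u,\qquad A_\ell^\top u .
\]
A scalar $F$ is admissible if $F\one$ is. The layer vectors, $\K2$ and $f/\sqrt m=\langle a,u_H\rangle$ are admissible and use only $j\le1$. By \eqref{eq:rules},
\begin{align*}
D_i(A_\ell v)&=A_\ell D_iv+\langle u_{\ell-1}(x_i),v\rangle\,b_\ell(x_i),\\
D_i(A_\ell^\top v)&=A_\ell^\top D_iv+\langle b_\ell(x_i),v\rangle\,u_{\ell-1}(x_i).
\end{align*}
Together with the product and chain rules, this shows that $D_i$ preserves the form of an admissible expression and raises the largest $j$ by at most one. Hence $D^k\K2$ and $D^kv$ are admissible for $k\le4$ and every layer vector $v$.

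Call a random variable $X$ \emph{tame} if $\|X\|_{L^q}\le q^c$ for all $q\ge\log m$. For a family of variables, $c$ is understood to be the same for all members. Let $\partial v$ be the Jacobian of $v$ with respect to $w$, and put
\[
N(v)=\|v\|_\infty+\op{\partial v}.
\]

\begin{lemma}[Size at initialization]\label{lem:init}
The following hold at $w=w_0$.
\begin{enumerate}
\item[(i)] If $v$ is an admissible vector, then $N(v)$ is tame.
\item[(ii)] If $F$ is an admissible scalar that is odd under $a\mapsto-a$, then $\sqrt m\,F$ is tame. In particular, $f(\xi)$, $\sqrt m\,D^1\K2$ and $\sqrt m\,D^3\K2$ are tame.
\end{enumerate}
\end{lemma}

\subsection{Bounds during Training via the Leibniz Rule}

Define the following functions of $w$, with maxima taken over all layers, layer vectors $v$, inputs in $\gX$ and indices of the derivations:
\[
M_k=\max_{0\le j\le k}\|D^jv\|_\infty,\qquad \kappa_k=\max|D^k\K2(\xi,\xi')|,\qquad M=2+\max_\ell\op{A_\ell}+M_2 .
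\]
An empty maximum is zero. The next lemma is deterministic.

\begin{lemma}[Two derivatives control five]\label{lem:det}
There is a constant $c_1\ge2$ such that, at every $w$, we have $M_5\le\sqrt m\,M^{c_1}$ and $\kappa_k\le M^{c_1}$ for $0\le k\le4$.
\end{lemma}

This lemma accounts for the time scale in Theorem \ref{thm}. Each integration along the flow gains a factor of about $t/\sqrt m$. Three integrations lead from $M_5$ back to $M_2$, and $(t/\sqrt m)^3\sqrt m\le1$ exactly when $t\le m^{1/3}$.

\section{Conclusion}

We proved the error bound for the label-aware NTK using two symmetries of the initialization: permuting the neurons and flipping the sign of the output layer. We also corrected the probability with which the bound holds. Two directions seem worth pursuing.

{\bf Dependence on the depth.} As in \citet{hy}, the depth is treated as a constant. It would be useful to know whether the power of $\log m$ can be made independent of it.

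{\bf Other architectures.} Residual and convolutional networks have similar permutation symmetries, so Lemma \ref{lem:init} may have equally short counterparts for them.

\section*{Broader Impact}

This work is theoretical. It makes the guarantee behind a kernel model of NN training easier to check, and we foresee no direct societal consequences.

\appendix
\section{Technical Details}\label{app}

\subsection{An Example for Claim \ref{claim}}\label{app:example}

Take $H=n=d=1$, $x=x'=x_1=y_1=1$ and $\sigma(z)=z$. Then $f=a^\top W_1/\sqrt m$, $r=1-f$, and
\[
\K2=\rms{a}^2+\rms{W_1}^2,\qquad \K3=\frac{4f}m,\qquad \K4=\frac{4\K2}m,\qquad \K5=\frac{16f}{m^2}.
\]
Fix $w_0$. As $t\to0$, we have $r_t-\hat r_t=-\frac12\K3_0r_0^2t^2+O(t^3)$ and $\K4_t-\K4_0=\K5_0r_0t+O(t^2)$. Subtracting \eqref{eq:hat} from \eqref{eq:exact} gives
\[
\lim_{t\to0}\frac{\gE_t}{t^3}=\frac{\K5_0r_0^3-(\K3_0)^2r_0^2}{6}=\frac{8}{3m^2}\,f_0(1-f_0)^2(1-2f_0).
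\]
Let $R=(\log m)^c$ with $m$ large. If $f_0\ge R$, this limit exceeds $R/m^2$ in absolute value. Given $W_1$, the law of $f_0$ is $\mathcal N(0,\rms{W_1}^2)$, and $\rms{W_1}^2\ge1/2$ with probability at least $1/2$. So the event $\{f_0\ge R,\ \K2_0\ge1/2\}$ has probability at least $\frac12\mathbb P(\mathcal N(0,1)\ge\sqrt2R)\ge e^{-2R^2}$. \qed

\subsection{Proof of Lemma \ref{lem:init}}\label{app:init}

We use two classical facts. First, an $m\times m$ standard Gaussian matrix $W$ satisfies $\mathbb P(\op W>2\sqrt m+s)\le e^{-s^2/2}$ for $s\ge0$ \citep[Theorem II.13]{ds}. Hence $\op{A_\ell}$ is tame. Second, an integrable $C^1$ function $F$ of a standard Gaussian vector satisfies the Poincar\'e inequality \citep[Theorem 2.2]{pisier}
\begin{equation}\label{eq:poincare}
\|F-\E F\|_{L^q}\le\frac\pi2\sqrt q\,\big\|\,\|\nabla F\|_2\big\|_{L^q},\qquad q\ge2 .
\end{equation}
Since $\log m\ge2$, constants are tame, and so are the sum and the product of two tame variables. A maximum of $m$ tame variables is also tame, because
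\begin{equation}\label{eq:max}
\Big\|\max_{j\le J}|X_j|\Big\|_{L^q}\le J^{1/q}\max_{j\le J}\|X_j\|_{L^q}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:init}]
(i) We induct on the number of operations. The vectors $\one$, $a$ and $W_1\xi$ have tame coordinates and bounded Jacobians. Linear combinations are immediate. At every $w$,
\begin{equation}\label{eq:easy}
N(\langle u,v\rangle\one)\le N(u\odot v)\le N(u)N(v),\qquad N(\sigma^{(j)}(u))\le C(1+N(u)),
\end{equation}
because averaging the coordinates contracts both $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $\sigma^{(j)}$ is Lipschitz.

It remains to treat $v=Au$, where $A$ is $A_\ell$ or $A_\ell^\top$. A perturbation $\delta w$ changes $A$ by at most $\|\delta w\|_2/\sqrt m$ in operator norm. Hence, at every $w$,
\begin{equation}\label{eq:matrix}
\op{\partial v}\le\op A\op{\partial u}+\rms u,\qquad \rms v\le\op A\rms u .
\end{equation}
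Both right-hand sides are tame by induction. Since $\|\nabla v_j\|_2\le\op{\partial v}$, \eqref{eq:poincare} shows that each $v_j-\E v_j$ is tame.

To bound the mean, let $P$ be a permutation matrix. The substitution
\[
W_1\mapsto PW_1,\qquad W_\ell\mapsto PW_\ell P^\top\ \ (\ell\ge2),\qquad a\mapsto Pa
\]
preserves the law of $w_0$. It sends every admissible $v$ to $Pv$, since this holds for the starting vectors and is preserved by each operation. So $\E v_j$ does not depend on $j$, and
\[
|\E v_j|=|\E\langle\one,v\rangle|\le\E\rms v\le(\log m)^c .
\]
Thus each $v_j$ is tame, and so is $\|v\|_\infty$ by \eqref{eq:max}.

(ii) By (i), $\sqrt m\,\|\nabla F\|_2=\op{\partial(F\one)}$ is tame. Oddness gives $\E F=0$, so $\sqrt m\,F$ is tame by \eqref{eq:poincare}. For the last statement, the map $a\mapsto-a$ is an isometry of the weight space under which $f$ is odd. Therefore $\K2$ is even, and each $D_i$ exchanges even and odd functions.
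\end{proof}

\subsection{Proof of Lemma \ref{lem:det}}

\begin{proof}
Call a quantity \emph{controlled} if it is at most $M^c$. Since $M\ge2$, constants are controlled, as are sums and products of boundedly many controlled quantities. It suffices to show that $\rms{D^kv}$ is controlled for all layer vectors $v$ and all $k\le5$. The bound on $M_5$ then follows from $\|\cdot\|_\infty\le\sqrt m\,\rms\cdot$. The bound on $\kappa_k$ follows from \eqref{eq:ntk}, the Leibniz rule and Cauchy--Schwarz.

For $k\le2$ the assertion holds by the definition of $M$. Let $3\le k\le5$, assume it for all lower orders, and go through the list \eqref{eq:list} from left to right. There are three cases.
\begin{enumerate}
\item For $v=z_1$ or $v=g_H$, \eqref{eq:rules} shows that $D^kv$ is a bounded multiple of $D^{k-1}$ of a layer vector.
\item For $v=u_\ell$ or $v=b_\ell$, expand $D^kv$ by the product and chain rules. Each term is the entrywise product of a bounded vector $\sigma^{(j)}(z_\ell)$, $1\le j\le6$, with derivatives of the earlier vectors $z_\ell,g_\ell$ whose orders add up to $k$. As $k\le5$, at most one of these has order greater than two. Bound a factor of highest order in $\rms\cdot$ by induction, and the others in $\|\cdot\|_\infty$ by $M_2$.
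\item Otherwise $v=Au$, where $u$ is an earlier vector and $A$ is $A_\ell$ or $A_\ell^\top$. Then $D^kv$ is a sum of terms $(D^jA)(D^{k-j}u)$. For $j=0$ we have $\op A\le M$. For $j\ge1$, \eqref{eq:rules} writes $D^jA_\ell$ as a sum of matrices $\frac1m(D^pb_\ell)(D^{p'}u_{\ell-1})^\top$ with $p+p'=j-1<k$. Such a matrix has operator norm $\rms{D^pb_\ell}\rms{D^{p'}u_{\ell-1}}$, which is controlled. \qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

\begin{proof}
{\bf Initialization.} Define, with every term evaluated at $w_0$,
\[
B=2+\max_\ell\op{A_\ell}+3M_4+\rms{r_0}+\sqrt m\,(\kappa_1+\kappa_3).
\]
By Lemma \ref{lem:init}, each term is bounded by a maximum of at most $Cn^5$ tame variables. For $q\ge\log(mn)$, \eqref{eq:max} gives $\|B\|_{L^q}\le q^c$. By Markov's inequality, $B\le eq^c$ with probability at least $1-e^{-q}$. It is therefore enough to prove the bounds deterministically, with $B$ in place of $q$.

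{\bf Propagation in time.} Along the flow, $\frac{d}{dt}F=\frac1{n\sqrt m}\sum_ir_{t,i}D_iF$. By \eqref{eq:energy} and Cauchy--Schwarz, every $C^1$ function $F$ with values in a finite-dimensional normed space satisfies
\begin{equation}\label{eq:move}
\|F(w_t)-F(w_0)\|\le\varepsilon\,\sup_{s\le t}\Big(\frac1n\sum_i\|D_iF(w_s)\|^2\Big)^{1/2},\qquad \varepsilon:=\frac{Bt}{\sqrt m}.
\end{equation}
Let $t\le T:=m^{1/3}/(2B)^{c_1+1}$, so that $\varepsilon\le\frac12m^{-1/6}(2B)^{-c_1}$. Suppose that $M(w_s)\le2B$ for all $s\le t$, and write $\bar M_k=\sup_{s\le t}M_k(w_s)$. By \eqref{eq:move}, $\bar M_k\le M_k(w_0)+\varepsilon\bar M_{k+1}$. Using this for $k=2,3,4$ and then Lemma \ref{lem:det}, we get
\[
\bar M_2\le3M_4(w_0)+\varepsilon^3\sqrt m\,(2B)^{c_1}\le3M_4(w_0)+\tfrac12 .
\]
Also $\op{D_iA_\ell}\le M^2$ by \eqref{eq:rules}, so $\op{A_\ell}$ has grown by at most $\varepsilon(2B)^2\le\frac12$. Hence $M(w_t)\le B+1<2B$. Since $M(w_0)\le B$, continuity shows that $M(w_t)$ never reaches $2B$ on $[0,T]$. Lemma \ref{lem:det} now gives
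\begin{equation}\label{eq:even}
\kappa_0(w_t),\ \kappa_2(w_t),\ \kappa_4(w_t)\le B^c\qquad(t\le T).
\end{equation}

{\bf The error term.} Write $X\preceq Y$ for $X\le B^cY$. By \eqref{eq:move}, \eqref{eq:even} and the definition of $B$, we have $\kappa_1(w_t),\kappa_3(w_t)\preceq(1+t)/\sqrt m$. Using \eqref{eq:scale} and applying \eqref{eq:move} once more, we obtain the entrywise bounds
\begin{equation}\label{eq:kernels}
\begin{gathered}
\|\K2_0\|_\infty\preceq1,\qquad \|\K3_0\|_\infty+\|\K4_0\|_\infty\preceq\frac1m,\\
\|\K2_t-\K2_0\|_\infty\preceq\frac{t(1+t)}m,\qquad \|\K4_t-\K4_0\|_\infty\preceq\frac{t(1+t)}{m^2}.
\end{gathered}
\end{equation}
Every $n\times n$ matrix $G$ satisfies $\op G/n\le\rms G\le\|G\|_\infty$. Moreover $\rms{r_s}\le B$ by \eqref{eq:energy}, and $\rms{\hat r_s}\le B$ because $\bK_0$ is positive semidefinite. So the first line of \eqref{eq:kernels} gives the bounds on the three terms of \eqref{eq:hat}.

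The difference $\delta_t=r_t-\hat r_t$ solves $\dot\delta_t=-\bK_0\delta_t/n-(\bK_t-\bK_0)r_t/n$ with $\delta_0=0$. Duhamel's formula yields
\[
\rms{\delta_t}\preceq\frac{t(1+t)}m\int_0^te^{-\lambda(t-s)/n}\,ds\le\frac{t(1+t)}m\Big(t\wedge\frac n\lambda\Big).
\]
Subtracting \eqref{eq:hat} from \eqref{eq:exact}, we have
\[
\gE_t=\frac1n\int_0^t\delta_s^\top\K3_0\,ds+\frac1{n^2}\int_0^t\!\int_0^s\Big[\delta_s^\top\K4_0r_\tau+\hat r_s^\top\K4_0\delta_\tau+r_s^\top(\K4_\tau-\K4_0)r_\tau\Big]d\tau\,ds .
\]
Therefore
\[
|\gE_t|\preceq\frac{t+t^2}m\cdot\frac{t(1+t)}m\Big(t\wedge\frac n\lambda\Big)+t^2\cdot\frac{t(1+t)}{m^2}.
\]
Since $1+t\le2(1\vee t)$, this proves the theorem for $q\ge\log(mn)$.

{\bf Arbitrary sample size.} It remains to prove the last sentence of the theorem, which is needed for \eqref{eq:target} only when $n$ is superpolynomial in $m$. If $n\le m$, apply what we have proved with $2q$ in place of $q$. If $n>m$, then $t\le\sqrt\lambda\le\K2_0(x_1,x_1)^{1/2}$. By \eqref{eq:energy}, $w_t$ then stays in the Euclidean ball $U$ around $w_0$ of radius $R=\K2_0(x_1,x_1)^{1/4}\rms{r_0}$. By Minkowski's inequality, a root mean square of any number of tame variables is tame, so $R$ is tame.

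For every admissible $v$, the variable $\sup_UN(v)$ is tame. This follows by induction from Lemma \ref{lem:init}, the pointwise bounds \eqref{eq:easy} and \eqref{eq:matrix}, and
\[
\sup_U\op{A_\ell}\le\op{A_\ell(w_0)}+R,\qquad \sup_U\|v\|_\infty\le\|v(w_0)\|_\infty+R\sup_U\op{\partial v}.
\]
Now redefine $\kappa_k$ as the sum of the root mean squares, over all training indices, of the two arrays $D_{i_k}\cdots D_{i_1}\K2(x,x')$ and $D_{i_k}\cdots D_{i_1}\K2(x_i,x_j)$. Then
\[
B:=2+\rms{r_0}+\sqrt m\,(\kappa_1+\kappa_3)(w_0)+\sup_U(\kappa_0+\kappa_2+\kappa_4)
\]
is tame, and \eqref{eq:even} holds by definition at the times considered. Applying \eqref{eq:move} to each array gives \eqref{eq:kernels} with $\rms\cdot$ in place of $\|\cdot\|_\infty$, which is all that the estimates after \eqref{eq:kernels} use. Markov's inequality, now with $q\ge\log m$, finishes the proof.
\end{proof}

\end{document}
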